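\documentclass[3p]{elsarticle}

\usepackage{amsthm,amssymb,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{The Limits of Modified Greedy and Related Online Packet Scheduling Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the \emph{bounded-delay model}, unit-length packets with values and deadlines arrive online, one packet can be sent per step, and the goal is to maximize the value sent on time. The algorithm Modified Greedy (MG) computes an optimal provisional schedule and then looks only at the left-to-right maxima of its sequence of values. We call any deterministic rule of this kind a \emph{frontier algorithm}. We prove that no frontier algorithm is better than $2$-competitive. If values are nondecreasing in deadlines, the best ratio of a scale-invariant frontier algorithm is exactly $\sqrt3$. If values are nondecreasing in slack-times, the best ratio of a frontier algorithm is exactly the golden ratio. If values are monotone in slack-times, in either direction, no online algorithm of any kind, even a randomized one, beats $5/4$. Our instances refute three guarantees claimed for MG by Li (2011), and the tight bounds replace two of them.
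\end{abstract}

\end{frontmatter}

\section{Model Description}

In the bounded-delay model~\cite{Hajek,KLM}, a packet $p$ has a release time $r_p\in\mathbb Z^+$, a deadline $d_p\in\mathbb Z^+$ and a value $v_p>0$. Its \emph{slack-time} is $s_p=d_p-r_p$. It is \emph{pending} in step $t$ if $r_p\le t\le d_p$ and it was not sent earlier. An online algorithm learns of $p$ in step $r_p$ and may send one pending packet per step. It is \emph{$c$-competitive} if, on every finite instance, the offline optimum is at most $c$ times the value it sends.

The optimal deterministic ratio is $\phi=(1+\sqrt5)/2$. The lower bound appears in~\cite{Hajek,CF} and the matching algorithm, which uses memory, in~\cite{VCJS}. Always sending a highest-value packet is $2$-competitive~\cite{Hajek,KLM}. Englert and Westermann~\cite{EW} reach $1.893$ without memory by consulting packets outside the optimal provisional schedule.

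The simpler algorithm MG, which has two parameters $\alpha$ and $\beta$, was introduced in~\cite{LSS05}. Li~\cite{Li} studied it in several restricted settings, including the following three.
\begin{itemize}
\item \emph{Agreeable deadline/value}: $d_p\le d_q$ implies $v_p\le v_q$. Theorem~5 of~\cite{Li} claims ratio $\phi$ for $\alpha=\beta=\phi^2$. We show that the ratio is at least $2$.
\item \emph{Agreeable slack-time/value}: $s_p\le s_q$ implies $v_p\le v_q$. Theorem~7 of~\cite{Li} claims ratio $\phi$ for $\alpha=\beta=\phi$. We show that the ratio is at least $4-\sqrt5\approx1.764$.
\item \emph{Anti-agreeable slack-time/value}: $s_p\le s_q$ implies $v_p\ge v_q$. Theorem~8 of~\cite{Li} claims ratio $1$ for $\alpha=\infty$. We show that the ratio is at least $2$.
\end{itemize}

We ask what can be achieved by retuning MG, or by replacing its thresholds with an arbitrary rule that uses the same information. These rules are the frontier algorithms of Definition~\ref{def:frontier}, and Table~\ref{tbl} gives our bounds for them. For both slack-time settings we also prove a lower bound of $5/4$ against all online algorithms, where~\cite{Li} lists only the trivial bound $1$.

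\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|p{4.4cm}|}
\hline
setting & upper bound & lower bound & notes\\ \hline\hline
general & $2$~\cite{Hajek,KLM} & $2$ & Attained by greedy.\\ \hline
agreeable deadline/value & $\sqrt3$ & $\sqrt3$ & Attained by MG$(\sqrt3,\sqrt3)$. The lower bound assumes scale invariance.\\ \hline
agreeable slack-time/value & $\phi$ & $\phi$ & Attained by MG$'(\phi^2)$.\\ \hline
anti-agreeable slack-time/value & $2$~\cite{Hajek,KLM} & $\phi$ & We leave this gap open.\\ \hline
\end{tabular}
\caption{The best competitive ratio of a frontier algorithm. Bounds without a citation are proved here.}
\label{tbl}
\end{table}

A lower bound of $2$ was known for MG with $\alpha=\beta=\phi$~\cite{LSS07,Li}, and for choosing between the first and the highest-value scheduled packet by a fixed threshold~\cite{EW}. Bienkowski et al.~\cite{BCD} prove it for memoryless algorithms in a harder model, where deadlines are hidden and no provisional schedule can be computed. They also give a $\phi$-competitive algorithm, with memory, for values that increase with deadlines.

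Section~\ref{sec:alg} defines the algorithms, and Section~\ref{sec:analysis} treats the settings in turn.

\section{Algorithm MG and Frontier Algorithms}
\label{sec:alg}

An \emph{optimal provisional schedule} $S$ is a maximum-value set of pending packets that can all be sent on time, starting in the current step. Ties between such sets may be broken arbitrarily. Packets outside $S$ stay pending until they expire. The schedulable sets form a matroid. Hence, for every $\theta$, the packets of $S$ with value at least $\theta$ form a maximal schedulable subset of the pending packets with value at least $\theta$.

We list $S$ by increasing deadline, with higher values first among equal deadlines. Let $e$ be its first packet and $h$ its first packet of highest value. Let $1\le\beta\le\alpha$. Both algorithms below send $e$ if $v_e\ge v_h/\alpha$. Otherwise:
\begin{itemize}
\item MG$(\alpha,\beta)$ sends the first packet of $S$ with value at least $\max\{v_h/\alpha,\ \beta v_e\}$;
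\item MG$'(\alpha)$ sends $h$. This simplification, with $\alpha=\phi$, was analyzed for agreeable deadlines by Je\.z~\cite{Jez}.
\end{itemize}

\begin{definition}
\label{def:frontier}
A packet of $S$ is a \emph{leader} if its value exceeds the values of all packets before it in $S$. The \emph{frontier} is the set of the leaders' values. A \emph{frontier algorithm} is given by a function $F$ that selects an element $F(V)$ from each nonempty finite set $V\subset\mathbb R^+$. When the frontier is $V$, it sends the leader of value $F(V)$. It is \emph{scale-invariant} if $F(cV)=cF(V)$ for all $V$ and all $c>0$.
\end{definition}

The first and last leaders are $e$ and $h$, and the first packet to reach any given threshold is a leader. So MG and MG$'$ are scale-invariant frontier algorithms for all parameters. This includes the greedy algorithm MG$(1,1)$.

\section{Analysis}
\label{sec:analysis}

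We write ALG for the online algorithm and OPT for an optimal offline schedule, and use the same names for their gains. Each lower-bound instance has a parameter $n\to\infty$, and $O(1)$ hides quantities independent of $n$. The lower bounds therefore hold even if an additive constant is allowed.

A \emph{flood} with release time $r$ and deadline $d$ consists of $d-r+1$ identical packets. In any step of $[r,d]$, its unsent packets suffice to fill all remaining steps through $d$. By an exchange argument, $S$ then contains no packet with both a lower value and an earlier deadline than the flood.

\subsection{The general setting}

\begin{theorem}
\label{thm:general}
Every frontier algorithm has competitive ratio at least $2$.
\end{theorem}

This follows from the next lemma with $V=\{2^{j/\ell}:0\le j\le\ell\}$ and $\ell\to\infty$. The construction combines stages of halving length, as in~\cite{LSS07,Li}, with a fine grid of values that is replenished after each step, as in~\cite{BCD}.

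\begin{lemma}
\label{lem:halving}
Let $V$ be a finite set with minimum $1$ and maximum $\rho\in(1,2]$, whose consecutive elements have ratio at most $q$. Every frontier algorithm has competitive ratio at least $\min\{\rho,\ 1+1/q\}$. If $F(cV)=c$ for all $c>0$, its ratio is at least $\rho$, even on agreeable deadline/value instances.
\end{lemma}

\begin{proof}
Fix $K$. Put $c_0=1$ and $y_k=F(c_kV)$. If $y_k=c_k$, let $c_{k+1}=\rho c_k$. Otherwise let $c_{k+1}$ be the element of $c_kV$ immediately below $y_k$. In both cases $c_k\le c_{k+1}\le2c_k$.

Let $m=K|V|$, and let $n\ge m$ be a multiple of $2^K$. There are consecutive stages $k=0,\dots,K-1$. Stage $k$ has $n_k=n/2^k$ steps, so its $i$-th step is step $2n-2n_k+i$. Its first step releases a flood of value $c_k$ and one packet of every other value in $c_kV$. Each later step releases one packet of value $c_{k+1}$ and, if $y_k\ne c_k$, one of value $y_k$.

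A packet released in stage $k$ is \emph{near} if its value is at most $c_{k+1}$, and \emph{far} otherwise.
\begin{itemize}
\item A near packet whose value is the $j$-th smallest in $\bigcup_{k<K}c_kV$ has deadline $2n+m+j\le 2n+2m$.
\item A far packet has a deadline above $10n$ that depends only on its stage and value. Within a stage these deadlines increase with value, and they are all below the far deadlines of earlier stages.
\end{itemize}
There are at most $3n$ far packets, so they can all be sent after the last near deadline.

We show by induction that the frontier is $c_kV$ throughout stage $k$. Consider the $i$-th step. Every value of $c_kV$ has a pending packet from this stage, because so far in the stage ALG has sent only packets of value $y_k$, and these are flooded or replaced. Near packets from earlier stages have value at most $c_k$. So fewer than $i+m$ pending near packets have value above $c_k$, while $2n_k-i+m+1>i+m$ steps remain through step $2n+m$. Hence $S$ contains all these packets, a near packet of value $c_k$, and all pending far packets. The flood excludes near packets of lower value. Thus $S$ lists the values of $c_kV$ in increasing order, with repetitions, followed by far packets of earlier stages. The latter have value at most $\rho c_k$ and are not leaders. This proves the claim.

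During the stages ALG gains $A=\sum_kn_ky_k$. Afterwards it gains at most $n_{K-1}c_K+O(1)$. Since $n_kc_k$ is nonincreasing and $c_k\le y_k$,
\[
n_{K-1}c_K\le2n_{K-1}c_{K-1}\le2A/K .
\]
An offline schedule can send a new near packet of value $c_{k+1}$ in each step of stage $k$, and all far packets at the end. Per step of stage $k$, it gains $\rho y_k$ if $y_k=c_k$, and at least $c_{k+1}+y_k\ge(1+1/q)y_k$ otherwise. Let $n\to\infty$ and then $K\to\infty$.

If $y_k=c_k$ for all $k$, then all packets are near, and deadlines increase strictly with values.
\end{proof}

\subsection{The agreeable deadline/value setting}

\begin{theorem}
\label{thm:dv}
On agreeable deadline/value instances, the following hold.
\begin{enumerate}
\item[(a)] For $1\le\beta\le\alpha\le2$, the competitive ratio of MG$(\alpha,\beta)$ is exactly
\[
\max\left\{\alpha,\ \frac{3+\beta}{1+\beta}\right\}.
\]
For $\alpha>2$ it is at least $2$.
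\item[(b)] Every scale-invariant frontier algorithm has ratio at least $\sqrt3$, and MG$(\sqrt3,\sqrt3)$ attains this ratio.
\end{enumerate}
\end{theorem}

\subsubsection*{Lower bounds.}

\begin{lemma}
\label{lem:two}
Let $V=\{1,q,\dots,q^m\}$ with $q>1$. A scale-invariant frontier algorithm with $F(V)>1$ has ratio at least $1+2/(q+F(V))$, on instances that are both agreeable deadline/value and agreeable slack-time/value.
\end{lemma}

\begin{proof}
Write $F(V)=q^i$ and $f=q^{i-1}$, and let $n\ge m$. A packet of value $q^j$ is \emph{near}, with slack-time $n+j$, if $j<i$. It is \emph{far}, with slack-time $10nj$, if $j\ge i$. There are two phases.
\begin{enumerate}
\item Step $1$ releases one packet of each value in $V$. Each of the steps $2,\dots,n$ releases one packet of value $f$ and one of value $q^i$.
\item Step $n+1$ releases a flood of value $f$, whose deadline is $2n+i$, and one packet of every other value in $fV$. Each of the steps $n+2,\dots,2n+i$ releases one packet of value $fq^i$.
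\end{enumerate}
A packet of higher value has both a strictly larger slack-time and a strictly later deadline. So the instance belongs to both settings. There are at most $5n$ far packets, and they can all be sent after step $2n+i$.

In the first phase the near packets have distinct deadlines greater than $n$. So $S$ contains all pending packets, the frontier is $V$, and ALG sends value $q^i$. In the second phase the flood excludes all values below $f$, and the leftover far packets have values in $fV$. So the frontier is $fV$, and ALG sends value $fq^i$. After this phase all near packets have expired.

Hence ALG sends only far packets, whose total value is $n(q^i+fq^i)+O(1)$. An offline schedule sends value $f$ in each of the steps $1,\dots,2n$, and then all far packets. The ratio is at least $1+2f/(q^i+fq^i)=1+2/(q+q^i)$ in the limit.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:dv}]
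For (a) with $\alpha>1$, Lemma~\ref{lem:halving} with $V=\{1,\min\{\alpha,2\}\}$ gives the bound $\min\{\alpha,2\}$. Next, given $q>1$, take the least $m$ with $q^m>\alpha$. On $V=\{1,q,\dots,q^m\}$, MG has $1<F(V)\le q\beta$. Lemma~\ref{lem:two} and $q\to1$ give the bound $(3+\beta)/(1+\beta)$.

For (b), take $V=\{1,q,\dots,q^m\}$ with $q^m=\sqrt3$. If $F(V)=1$, Lemma~\ref{lem:halving} gives $\sqrt3$. Otherwise Lemma~\ref{lem:two} gives at least $1+2/(q+\sqrt3)$, which tends to $\sqrt3$ as $m\to\infty$.
\end{proof}

\subsubsection*{Counting packets above a threshold.}

The tools in this part apply to MG and MG$'$ on arbitrary instances. A step is a \emph{leap} if ALG sends a packet other than $e$.

Fix $\theta>0$ and call a packet \emph{heavy} if its value is at least $\theta$. Let $\Delta(\theta)$ be the number of heavy packets sent by OPT minus the number sent by ALG. Then
\[
\mathrm{OPT}-\mathrm{ALG}=\int_0^\infty\Delta(\theta)\,d\theta .
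\]
Let $X_t$ be the set of heavy packets pending for ALG in step $t$. The step is \emph{loose} if all of $X_t$ can be scheduled in the steps after $t$, and \emph{tight} otherwise. A \emph{run} is a maximal interval of tight steps. We write $\theta$-tight, and so on, when the threshold varies.

\begin{lemma}
\label{lem:tight}
(a) If step $t$ is loose, then $X_t\subseteq S$, and for each $\ell\ge0$ at most $\ell$ packets of $X_t$ have deadline at most $t+\ell$.

(b) If step $t$ is tight, then its packet $e$ is heavy. Moreover, every step $u\in[t,d_e]$ is tight and has a pending packet with deadline at least $d_e$.
\end{lemma}

\begin{proof}
The set $H=S\cap X_t$ is a maximal schedulable subset of $X_t$. This and the definition of a loose step give (a).

For (b), suppose $H$ could be scheduled after $t$. Then $H\ne X_t$, and another packet of $X_t$ could be added in step $t$, contradicting maximality. So $H$ cannot be scheduled after $t$. Since $S\setminus\{e\}$ can be, we have $e\in H$. By Hall's condition, for some $\tau\ge d_e$ at least $\tau-t+1$ packets of $H$ have deadlines in $[d_e,\tau]$. In step $u\in[t,d_e]$, at least $\tau-u+1$ of them are still pending.
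\end{proof}

For an interval $B$ of steps, let $P(B)$ be the set of heavy packets with deadlines in $B$ that ALG has not sent before $B$. Such a packet is \emph{old} if it was released before $B$. A step of $B$ is a \emph{miss} if ALG sends no packet of $P(B)$ in it. Let $\delta(B)$ be the number of packets of $P(B)$ sent by OPT minus the number sent by ALG. OPT sends at most $|B|$ packets of $P(B)$ that are not old, so
\begin{equation}
\label{eq:delta}
\delta(B)\le\mathrm{old}(B)+\mathrm{miss}(B).
\end{equation}
A heavy packet that ALG never sends makes the step of its deadline tight. Hence, for any family $\mathcal B$ of disjoint intervals covering all tight steps,
\begin{equation}
\label{eq:cover}
\Delta(\theta)\le\sum_{B\in\mathcal B}\delta(B).
\end{equation}

One such family consists of the runs. Apply Lemma~\ref{lem:tight}(a) to the step before a run $Q$, and Lemma~\ref{lem:tight}(b) to the steps of $Q$. This shows that
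\begin{equation}
\label{eq:run}
\mathrm{old}(Q)\le|Q|,\qquad\text{and every miss of $Q$ is a leap.}
\end{equation}

We need a second family. Let $Z$ be an interval that splits no run, and let $b$ be its last tight step. Take the longest interval $[a,b]\subseteq Z$ in every step of which a heavy packet with deadline at most $b$ is pending. Repeat on the part of $Z$ before $a$, until no tight step remains. We call the resulting intervals the \emph{blocks} of $Z$.

\begin{lemma}
\label{lem:blocks}
The blocks cover the tight steps of $Z$ and split no run. A block that starts after the first step of $Z$ has no old packets. If $e$ is heavy in a step of a block $B$, then $e\in P(B)$.
\end{lemma}

\begin{proof}
The step $b$ ends a run. By Lemma~\ref{lem:tight}(b), every tight step up to $b$ has a heavy $e$ with $d_e\le b$. So $[a,b]$ is nonempty. If $a-1\in Z$, then no heavy packet with deadline at most $b$ is pending in step $a-1$. Thus that step is loose, and the block has no old packets. In a loose step $t$ of the block, $X_t\subseteq S$ gives $d_e\le b$ as well. Induction handles the earlier blocks.
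\end{proof}

\subsubsection*{Upper bound.}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:dv}]
For each $\theta$, take the blocks of the whole time axis. They have no old packets.

These blocks are nested. Indeed, let $\theta<\theta'$ and let $[a',b']$ be a $\theta'$-block. The step $b'$ is $\theta$-tight, so it lies in a $\theta$-block $[a,b]$. Every step of $[a',b']$ has a pending $\theta$-heavy packet with deadline at most $b$. Hence $[a',b']\subseteq[a,b]$.

For a block $B=[a,b]$, let $\kappa(B)$ be the highest value of a packet in the instance with deadline at most $b$. In this setting, every packet with a deadline after $b$ has value at least $\kappa(B)$. Put $\mu=1/(1+\beta)$, and charge the steps of each $\theta$-block $B$ as follows.
\begin{itemize}
\item If $\theta\le\kappa(B)/\beta$, charge $1$ to each miss of $B$.
\item Otherwise charge $\mu$ to each miss of $B$. Also give each tight step of $B$ a \emph{surcharge} of $1-\mu$, doubled if the step is a leap.
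\end{itemize}
In~\eqref{eq:cover} we may use, independently for each block, either the block itself or the runs inside it. By~\eqref{eq:delta} and~\eqref{eq:run}, the charge of a block is a convex combination of upper bounds for these two choices. So the total charge at threshold $\theta$ is at least $\Delta(\theta)$.

Fix a step $t$ in which MG sends value $v$. We bound its charge integrated over $\theta$. Let $T$ be the supremum of the thresholds at which $t$ lies in a block, with $T=0$ if there are none. Then $T\le v_h\le\alpha v$. By nesting, for each $\theta<T$ the step lies in a $\theta$-block $B_\theta$, and $\kappa(B_\theta)\ge T$. So a surcharge requires
\begin{equation}
\label{eq:sur}
T/\beta<\theta\le\min\{T,v_e\}.
\end{equation}

\paragraph{Case 1: the step is not a leap}
Here $v=v_e$. By Lemma~\ref{lem:blocks}, the step is a miss only if $\theta>v$. The integrated charge is at most
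\[
(T-v)^++\bigl(\min\{T,v\}-T/\beta\bigr)^+,
\]
where $z^+=\max\{z,0\}$. If $T\le\beta v$, this equals $(1-1/\beta)T\le(\beta-1)v$. Otherwise it equals $T-v$. Both are at most $(\alpha-1)v$.

\paragraph{Case 2: the step is a leap and $T>v$}
A leap has $v_e\le v/\beta$, so~\eqref{eq:sur} never holds. For $\theta\le v$ we have $\kappa(B_\theta)>v$. So the packet sent has its deadline in $B_\theta$, and the step is not a miss. The integrated charge is at most $T-v\le(\alpha-1)v$.

\paragraph{Case 3: the step is a leap and $T\le v$}
Let $x=\min\{T,v/\beta\}$, so that $x\ge T/\beta$. For $\theta\le T/\beta$ the charge is at most $1$. For $T/\beta<\theta\le x$ it is at most $2-\mu$. For $x<\theta<T$ there is no surcharge. In this last range, a miss implies $\kappa(B_\theta)\le v<\beta\theta$, so the charge is at most $\mu$. The integrated charge is therefore at most
\[
\frac T\beta+(2-\mu)\Bigl(x-\frac T\beta\Bigr)+\mu(T-x)=2(1-\mu)x\le\frac{2v}{1+\beta}.
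\]

Summing over all steps gives $\mathrm{OPT}-\mathrm{ALG}\le\max\{\alpha-1,\ 2/(1+\beta)\}\cdot\mathrm{ALG}$, which proves (a). At $\alpha=\beta=\sqrt3$ both terms equal $\sqrt3-1$, which completes (b).
\end{proof}

\subsection{The agreeable slack-time/value setting}
\label{sec:slack}

The instance of Lemma~\ref{lem:two} belongs to this setting too. So MG$(\phi,\phi)$ has ratio at least $(3+\phi)/(1+\phi)=4-\sqrt5>\phi$. A different frontier algorithm does achieve $\phi$.

\begin{theorem}
\label{thm:slack}
On agreeable slack-time/value instances, the following hold.
\begin{enumerate}
\item[(a)] Every frontier algorithm has ratio at least $\phi$.
\item[(b)] Every online algorithm, even a randomized one against an oblivious adversary, has ratio at least $5/4$.
\item[(c)] MG$'(\phi^2)$ is $\phi$-competitive.
\end{enumerate}
\end{theorem}

\subsubsection*{Lower bounds.}

We adapt the classical instances for $\phi$ and $5/4$~\cite{Hajek,CF}; compare the version with equal slack-times in~\cite{CCF}. Each of their steps becomes a long stage, which leaves room to make slack-time strictly monotone in value.

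\begin{proof}[Proof of Theorem~\ref{thm:slack}(a) and (b)]
Take values $w_0<w_1<\cdots$, and give every packet of value $w_k$ the slack-time $n+\eta k$. Here $\eta=1$, but the argument also holds for $\eta=-1$, which we use in Section~\ref{sec:anti}.

Stage $k$ has $n+\eta k+1$ steps. Its first step releases a flood of value $w_k$, which expires at the end of the stage. From its third step on, each step releases one packet of value $w_{k+1}$. These packets have distinct deadlines, all within the steps of stage $k+1$. So the frontier is $\{w_k,w_{k+1}\}$ in all but the first two steps of stage $k$.

Let $L_K$ consist of the releases of stages $0,\dots,K$. An offline schedule can send value $w_{k+1}$ during each stage $k<K$, the flood during stage $K$, and the packets of value $w_{K+1}$ at their deadlines. Hence $\mathrm{OPT}(L_K)\ge nG_K-O(1)$, where
\[
G_K=(w_1+\dots+w_K)+w_K+w_{K+1}.
\]

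(a) Let $w_k=(1-\epsilon)\phi^k+\epsilon\phi^{2k}$ with $0<\epsilon<1$. Suppose $K$ is the first index with $F(\{w_K,w_{K+1}\})=w_{K+1}$. On $L_K$, ALG gains $nA_K+O(1)$, where
\[
A_K=(w_0+\dots+w_{K-1})+w_{K+1}\ge1 .
\]
For a geometric sequence $w_k=x^k$,
\[
G_K-\phi A_K=(x-\phi)\frac{x^K-1}{x-1}+x^K\Bigl(1-\frac x\phi\Bigr).
\]
This is $0$ at $x=\phi$ and $-1/\phi$ at $x=\phi^2$. By linearity, our sequence has $G_K-\phi A_K=-\epsilon/\phi$. So the ratio is at least $\phi-\epsilon$.

If no such index exists, use $L_K$ without its packets of value $w_{K+1}$. The ratio is at least $(G_K-w_{K+1})/(w_0+\dots+w_K)$, which tends to $2-\phi^{-2}=\phi$ as $K\to\infty$. Since $\epsilon$ is arbitrary, (a) follows.

(b) Let $w_k=2^k$ and fix $H$. Choose $L_K$ with probability $2^{-K-1}$ for $0\le K<H$, and the empty instance otherwise. Since $G_K=5\cdot2^K-2$, the expected optimum is at least $(5H/2-2)n-O(1)$.

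Fix any deterministic algorithm. Let $x_kn$ be the number of packets of value $w_{k+1}$ that it sends in stage $k$. This number is the same on all $L_K$ with $K\ge k$. Stage $k$ occurs with probability at most $2^{-k}$ and yields at most $2^k(1+x_k)n+O(1)$. It is the last stage with probability $2^{-k-1}$, and then the remaining packets yield at most $2^{k+1}(1-x_k)n+O(1)$. So the expected gain is at most $2Hn+O(1)$. Averaging over the algorithm's random choices, and letting $n\to\infty$ and then $H\to\infty$, proves (b).
\end{proof}

\subsubsection*{Upper bound.}

The proof pays for part of the loss at threshold $\theta$ with a surplus at threshold $\alpha\theta$. These transfers cancel when we integrate over $\theta$.

\begin{proof}[Proof of Theorem~\ref{thm:slack}(c)]
Let ALG be MG$'(\alpha)$ with $\alpha=\phi^2$. Let $\sigma(\theta)$ be the least slack-time of a $\theta$-heavy packet in the instance. In this setting, every packet of value below $\theta$ has slack-time below $\sigma(\theta)$.

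A \emph{$\theta$-period} is a maximal interval of steps in which a $\theta$-heavy packet is pending. It is \emph{congested} if it contains a $\theta$-run of more than $\sigma(\theta)$ steps. Let $W(\theta)$ be $\sigma(\theta)$ times the number of congested $\theta$-periods, or $0$ if there are none. For $\theta<\theta'$, every $\theta'$-tight step is $\theta$-tight, and $\sigma(\theta)\le\sigma(\theta')$. So each congested $\theta'$-period lies in a congested $\theta$-period.

Fix $\theta$ and a $\theta$-period $I$. Within $I$, define:
\begin{itemize}
\item $M$, the number of leaps with $v_h\ge\alpha\theta$;
\item $U$, the number of steps with $v_e<\theta$ and $v_h<\alpha\theta$;
\item $N$, the number of tight steps outside congested $\alpha\theta$-periods;
\item $W_I$, the contribution to $W(\alpha\theta)$ of the periods inside $I$.
\end{itemize}
By the rule of MG$'$, every leap is counted by $M$ or $U$, and every other step with $v_e<\theta$ is counted by $U$. No tight step, and no step of an $\alpha\theta$-period, is counted by $U$.

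Let $\Delta_I$ be the minimum of $\sum\delta(B)$ over families of disjoint subintervals of $I$ that cover its tight steps. By~\eqref{eq:cover}, $\Delta(\theta)\le\sum_I\Delta_I$. We prove three bounds on $\Delta_I$.

\paragraph{Claim 1: if $I$ is not congested, then $\Delta_I\le M$}
Use the runs. Each run $Q$ has at most $\sigma(\theta)$ steps, so a heavy packet released in $Q$ has its deadline after $Q$. Thus all of $P(Q)$ is old, and $|P(Q)|\le|Q|$ by~\eqref{eq:run}. ALG sends $|Q|-\mathrm{miss}(Q)$ of these packets, so $\delta(Q)\le\mathrm{miss}(Q)$. Each miss is a tight leap and is counted by $M$.

\paragraph{Claim 2: $\Delta_I\le M+U$}
Use the blocks of $I$. No heavy packet is pending just before $I$, so by Lemma~\ref{lem:blocks} no block has old packets. By the same lemma, each miss is a leap or has $v_e<\theta$. Now apply~\eqref{eq:delta}.

\paragraph{Claim 3: $\Delta_I\le M+N+W_I$}
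A \emph{zone} is a maximal subinterval of $I$ in which each step is tight or lies in a congested $\alpha\theta$-period. A zone that contains no such period is a run. By~\eqref{eq:delta} and~\eqref{eq:run}, its share of $M+N$ pays for it.

Consider any other zone $Z$. Let $s$ be its first step, and let $j$ be the first step of its first congested $\alpha\theta$-period. The steps $s,\dots,j-1$ are tight and are counted by $N$. Use the blocks of $Z$. No step of $Z$ is counted by $U$, so every miss is a leap, and every leap is counted by $M$. Only a block starting at $s$ can have old packets. A leap that sends an old packet is not a miss, so $M$ can pay for that packet instead. It therefore suffices to show that at most $j-s+\sigma(\alpha\theta)$ old packets are not sent in leaps.

Take such a packet, with deadline $d\ge j$. Either it is pending in step $j-1$, or it was sent as $e$ in an earlier tight step. In both cases, using Lemma~\ref{lem:tight}(b) in the second, some packet with deadline at least $d$ is pending in step $j-1$. That packet has value below $\alpha\theta$, because $j$ starts an $\alpha\theta$-period. Its slack-time is therefore below $\sigma(\alpha\theta)$.

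So all the packets to be counted have deadline at most $j-1+\sigma(\alpha\theta)$. They are all pending in the loose step $s-1$. Lemma~\ref{lem:tight}(a) bounds their number by $j-s+\sigma(\alpha\theta)$, as required.

\paragraph{Combining the claims}
Suppose $I$ is congested. If it contains a congested $\alpha\theta$-period, then $W_I\ge\sigma(\alpha\theta)\ge\sigma(\theta)$. Otherwise $N$ counts all its tight steps, so $N>\sigma(\theta)$. In both cases $N+W_I\ge\sigma(\theta)$. Averaging Claims~2 and~3 with weights $1/\alpha$ and $1-1/\alpha$ therefore gives
\[
\Delta_I+\frac{\sigma(\theta)}\alpha\le M+\frac U\alpha+N+W_I .
\]
Sum over all periods, using Claim~1 for those that are not congested:
\[
\Delta(\theta)+\frac{W(\theta)}\alpha\le\sum_IM+\sum_{I\text{ congested}}\Bigl(\frac U\alpha+N\Bigr)+W(\alpha\theta).
\]
Now integrate over $\theta$. The two terms with $W$ cancel, because $\int W(\alpha\theta)\,d\theta=\frac1\alpha\int W(\theta)\,d\theta<\infty$.

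It remains to bound the contribution of one step to the two sums. Let $T$ be the supremum of the thresholds at which the step lies in a congested period, with $T=0$ if there are none. Let $x=\max\{v_e,v_h/\alpha\}$, so that $T\le v_h\le\alpha x$. In the second sum, the step is counted by $U$ only if $x<\theta\le T$, and by $N$ only if $T/\alpha\le\theta\le\min\{T,x\}$. Its integrated contribution to that sum is at most
\[
\frac{(T-x)^+}\alpha+\min\{T,x\}-\frac T\alpha=\Bigl(1-\frac1\alpha\Bigr)\min\{T,x\}\le\frac x\phi .
\]
If the step is not a leap, then $x=v_e$ is the value sent, and the step is not counted by $M$. If it is a leap, then ALG sends $v_h=\alpha x$, and the step is counted by $M$ only for $\theta\le x$. Its total contribution is then at most $x+x/\phi=\phi x=v_h/\phi$.

Hence $\mathrm{OPT}-\mathrm{ALG}\le\mathrm{ALG}/\phi$, that is, $\mathrm{OPT}\le\phi\cdot\mathrm{ALG}$.
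\end{proof}

\subsection{The anti-agreeable slack-time/value setting}
\label{sec:anti}

The claim of ratio $1$ in~\cite{Li} rests on its Property~1, which says that values never increase along $S$. This can fail, because a newer packet may have both a smaller slack-time and a later deadline than an older one. No other algorithm achieves ratio $1$ either.

\begin{theorem}
On anti-agreeable slack-time/value instances, every frontier algorithm has ratio at least $\phi$. Every online algorithm, even a randomized one against an oblivious adversary, has ratio at least $5/4$. MG with $\alpha=\infty$ has ratio at least $2$.
\end{theorem}

\begin{proof}
Take $\eta=-1$ in the instances of Section~\ref{sec:slack}. Slack-times now decrease strictly as values increase, and the proof of Theorem~\ref{thm:slack}(a) and (b) gives the first two statements.

For the last, use $L_1$ without its packets of value $w_2$. With $\alpha=\infty$, MG always sends $e$ and gains $(w_0+w_1)n+O(1)$. OPT gains at least $2w_1n-O(1)$. Let $n\to\infty$ and then $w_1/w_0\to\infty$.
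\end{proof}

\end{document}
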